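# The Price of Interval Regret in Adversarial MDPs with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the regret can be on *all intervals of episodes at once* in an episodic Markov decision process (MDP) with states $X$, actions $A$, unknown transitions, and fully revealed losses chosen by an adaptive adversary. Germano et al. (2023) base their best-of-both-worlds algorithm for constrained MDPs on a bound of order $|X|\sqrt{|A|T}$ for every interval. We show that regret $\Phi(n)$ on all intervals of each length $n$ is attainable if and only if
$$\Phi(n)\,\Phi(N)\gtrsim |X||A|\min\{N,\,n|X|\}\qquad\text{for all } n\le N \text{ with } \Phi(n)<n,$$
up to logarithms, a polynomial in the horizon, and a lower-order additive term. In particular, the optimal bound proportional to $\sqrt n$ is $|X|^{3/4}\sqrt{|A|n}$. Hence, the recently established $\sqrt{|X|}$ dependence of the static regret does *not* extend to intervals. As an application, we obtain best-of-both-worlds guarantees for constrained MDPs whose leading term scales as $\sqrt{|X||A|T}$.

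## 1 Introduction

In *online learning* in MDPs (Even-Dar et al., 2009; Rosenberg and Mansour, 2019), an agent repeatedly traverses an environment whose losses change between episodes. Its performance is usually compared with that of the best fixed policy over all $T$ episodes. This *static* regret can be small even when the agent performs badly for long stretches.

Such stretches matter under *long-term constraints*, because Lagrange multipliers can grow during them. Germano et al. (2023) prevent this with a primal algorithm that has *weak no-interval regret*: with horizon $L$, its regret is $\tilde{\mathcal O}(L|X|\sqrt{|A|T})$ on every interval. This lets them handle stochastic and adversarial constraints without knowing the Slater parameter. Their bound holds against *adaptive* adversaries, and their analysis uses this, since the multipliers make the losses depend on past trajectories.

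Two improvements look natural. One is to replace $T$ by the length $n$ of the interval, as in prediction with expert advice (Daniely et al., 2015). The other is to replace $|X|$ by $\sqrt{|X|}$, as has now been done for static regret (Tiapkin et al., 2025; Li and Tsuchiya, 2026; Zhang, 2026). Appendix A discusses these and other works.

We show that *each improvement is possible, but the two together are not*. More generally, we characterize all attainable interval guarantees by the inequality in the abstract. It has three main consequences.

- The best bound of the form $\gamma\sqrt n$ has $\gamma\approx|X|^{3/4}|A|^{1/2}$.
- Weak no-interval regret is attainable at the optimal static rate $\sqrt{|X||A|T}$.
- Any algorithm with optimal static regret can be forced to suffer regret of order $|X|\sqrt{|A|n}$ on an interval of length $n\approx T/|X|$.

The lower bound uses a loss vector that is *independent of everything the learner has observed*, yet *strongly correlated with one row of the transition function*. Revealing this vector does not tell the learner which action has become optimal. The matching algorithm decides, separately at each time scale, whether to trust the estimated model or to check it against the latest trajectory. Table 1 compares our bounds with earlier ones.

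**Table 1.** Leading terms with unknown transitions, omitting logarithms and factors of $L$.

| | intervals covered | adversary | regret |
|---|---|---|---|
| Rosenberg and Mansour (2019) | $[T]$ only | adaptive | $\lvert X\rvert\sqrt{\lvert A\rvert T}$ |
| Tiapkin et al. (2025); Li and Tsuchiya (2026) | $[T]$ only | oblivious | $\sqrt{\lvert X\rvert\lvert A\rvert T}$ |
| Germano et al. (2023) | all | adaptive | $\lvert X\rvert\sqrt{\lvert A\rvert T}$ |
| **This work**, weak form | all | adaptive | $\sqrt{\lvert X\rvert\lvert A\rvert T}$, tight |
| **This work**, strong form | all | adaptive | $\lvert X\rvert^{3/4}\sqrt{\lvert A\rvert n}$, tight |

## 2 Preliminaries

### 2.1 Adversarial Markov Decision Processes

The state space $X$ is divided into known layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $|A|\ge2$. An unknown transition function $P$ leads from each layer to the next. Sums over pairs $(x,a)$ exclude $x_L$.

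At each episode $t\in[T]$, an adversary chooses $\ell_t\in[0,1]^{X\times A}$ and the learner chooses a policy $\pi_t$. A trajectory is then drawn from $P$ and $\pi_t$, and the learner observes it together with all of $\ell_t$. An *adaptive* adversary may use $P$ and all earlier episodes. An *oblivious* one fixes its losses in advance.

The *occupancy measure* $q^{P,\pi}(x,a)$ is the probability of visiting $(x,a)$. We write $q_t:=q^{P,\pi_t}$, and $\Delta(P)$ denotes the set of occupancy measures under $P$. For a function $f$ on $X\times A$, we let $\langle f\rangle_t(x):=\sum_a\pi_t(a|x)f(x,a)$, with $\langle f\rangle_t(x_L):=0$.

### 2.2 Interval Regret and Profiles

The regret on an interval $I\subseteq[T]$ is
$$R_I:=\max_{q\in\Delta(P)}\sum_{t\in I}\ell_t^\top(q_t-q).$$

**Definition 1 (Profile).** A *profile* is a nondecreasing function $\Phi:[T]\to[1,\infty)$. An algorithm *attains* $\Phi$ if $\Pr[R_I\le\Phi(|I|)]\ge3/4$ for every $P$, every adaptive adversary, and every interval $I$.

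**Definition 2 (Admissibility).** A profile is *admissible* if, for all $n\le N\le T$ with $\Phi(n)<n$,
$$\Phi(n)\,\Phi(N)\ge|X||A|\min\{N,\,n|X|\}.$$

Lengths with $\Phi(n)\ge n$ are exempt because $R_I\le L|I|$ always holds. The lower bound, but not the upper bound, needs the following condition.

**Condition 1.** For a sufficiently large absolute constant $C_0$, we have $|X|\ge C_0\ln(|X||A|)$ and $2+\lceil\log_{|A|}|X|\rceil\le L\le|X|/4$.

### 2.3 Long-Term Constraints

In the constrained model of Germano et al. (2023), episode $t$ reveals rewards $r_t\in[0,1]^{X\times A}$ and costs $G_t\in[-1,1]^{(X\times A)\times m}$. Each sequence is either adversarial or *stochastic*, that is, drawn from a fixed distribution independently of the past. Let $\overline r,\overline G$ be the means in the stochastic case and the time averages otherwise. Define
$$\mathrm{OPT}:=\max\{\overline r^\top q:\ q\in\Delta(P),\ \overline G^\top q\le0\},\qquad V_T:=\max_{i\in[m]}\sum_{t=1}^T[G_t^\top q_t]_i .$$
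Set $\widetilde G_t:=\overline G$ for stochastic constraints and $\widetilde G_t:=G_t$ for adversarial ones. The Slater parameter is $\rho:=\max_{q\in\Delta(P)}\min_{t,i}-[\widetilde G_t^\top q]_i$.

## 3 Multi-Scale Optimization Algorithm

Our algorithm, *multi-scale policy search* (MS-PS), takes a profile $\Phi$ and a confidence $\delta\in(0,1)$ as input. Let $\mathcal N$ be the set of powers of two in $[T]$, called *scales*. Let $\mathcal I$ be the family of intervals whose length is in $\mathcal N$. We set
$$\iota:=\ln\frac{2|X||A|T}{\delta},\qquad \eta_n:=\frac1{16L^2\Phi(n)},\qquad \xi_n:=\frac{L^2\Phi(n)}{n}.$$

**Confidence Set.** Let $N_t(x,a)$ count the visits to $(x,a)$ before episode $t$. Let $\overline P_t$ be the empirical transition function, uniform on the next layer for unvisited pairs. With the Hellinger distance $H(p,p'):=\|\sqrt p-\sqrt{p'}\|_2$, define
$$\mathcal P_t:=\Big\{P':H^2\big(P'(\cdot|x,a),\overline P_t(\cdot|x,a)\big)\le\epsilon_t(x,a)\ \ \forall x,a\Big\},\qquad\epsilon_t(x,a):=\frac{2|X|\iota}{\max\{1,N_t(x,a)\}}.$$
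Let $Q_t^{P'}(x,a)$ be the expected sum of the losses $\ell_t$ from $(x,a)$ onward, under $P'$ and $\pi_t$. Taking minima and maxima entrywise over $P'\in\mathcal P_t$, let
$$\underline Q_t:=\min Q_t^{P'},\qquad\omega_t:=\max Q_t^{P'}-\underline Q_t,$$
$$\overline q_t:=\max q^{P',\pi_t},\qquad\underline q_t:=\min q^{P',\pi_t},\qquad\phi_t:=1-\underline q_t/\overline q_t.$$
These quantities are given by dynamic programs. We have $\overline q_t>0$, because the policies below have full support and $\epsilon_t>0$.

**Estimators.** Scale $n$ uses the current trajectory at $(x,a)$ only when the width $\omega_t$ matters at that scale and the pair is visited often enough. Formally, with all operations taken entrywise,
$$\chi_t^n:=\mathbb 1\{\omega_t>\xi_n\text{ and }\overline q_t\omega_t>1/\Phi(n)\},\qquad Y_t^n:=\chi_t^n\,\frac{\mathbb 1_t}{\overline q_t}\,(S_t-\underline Q_t).$$
Here $\mathbb 1_t(x,a)$ indicates a visit to $(x,a)$, and $S_t(x,a)$ is the loss of the trajectory from the layer of $x$ onward. The estimate of $Q_t^P$ is $\underline Q_t+Y_t^n$. Its bias will be at most
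$$\beta_t^n:=\chi_t^n\phi_t\omega_t+(1-\chi_t^n)\,\omega_t.$$

**Bonus.** A single bonus serves all scales:
$$\kappa_t^n:=\mathbb 1\{\omega_t>\xi_n\}\min\Big\{\omega_t,\frac1{\Phi(n)\overline q_t}\Big\},\qquad\kappa_t:=\phi_t\omega_t+\max_{n\in\mathcal N}\kappa_t^n,\qquad b_t:=\kappa_t+\langle\kappa_t\rangle_t.$$
It is propagated backward through
$$B_t(x,a):=b_t(x,a)+\max_{P'\in\mathcal P_t}\sum_{x'}P'(x'|x,a)\langle B_t\rangle_t(x').$$

**Algorithm 1 (MS-PS).** Set $w_1(x,a,I)=1$ for all $x,a$ and $I\in\mathcal I$. For $t=1,\dots,T$:

1. Play $\pi_t(a|x)\propto\sum_{I\in\mathcal I:\,t\in I}\eta_{|I|}\,w_t(x,a,I)$. Observe the trajectory and $\ell_t$.
2. For each $n\in\mathcal N$, compute $c_t^n:=\underline Q_t+Y_t^n-B_t$ and $z_t^n:=\langle c_t^n\rangle_t-c_t^n-\beta_t^n$.
3. For each $I\ni t$, set $w_{t+1}(x,a,I):=w_t(x,a,I)\big(1+\eta_{|I|}z_t^{|I|}(x,a)\big)$. Leave the other weights unchanged.

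Since different scales receive different estimates, the total weight is not conserved. Subtracting $\beta_t^n$ makes it a supermartingale, which is enough.

## 4 Theoretical Results

We first show that admissibility is necessary (Section 4.1) and sufficient (Section 4.2). We then derive consequences for interval regret (Section 4.3) and for long-term constraints (Section 4.4). Complete proofs are in Appendices C–E.

### 4.1 Lower Bound

**Theorem 1.** *There is an absolute constant $c\in(0,1]$ such that, under Condition 1, the following holds for a suitable division of $X$ into layers. Let $n\le N\le T$ and $U,W>0$. Suppose that, for every $P$, an algorithm satisfies:*

1. *$\Pr[R_{[N]}\le U]\ge3/4$ against every oblivious adversary;*
2. *$\Pr[R_I\le W]\ge3/4$ for every interval $I$ of length $n$, against every adaptive adversary.*

*Then*
$$W\ge c\,\min\Big\{n,\ \frac{|X||A|\min\{N,\,n|X|\}}{U}\Big\}.$$
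*In particular, if an algorithm attains $\Phi$, then $\Phi/c$ is admissible.*

*Proof sketch.* About $|X||A|$ arms lead to nearly uniform distributions over about $|X|$ states, each tilted by a hidden sign vector. In every block of $n$ episodes, the adversary shows a fresh random loss vector, under which all these arms are slightly suboptimal. Small static regret forces some arm to be explored little, both before and during some block. In that block alone, a second adversary couples the loss vector with the hidden signs of that arm, while preserving its distribution given the past. The arm becomes optimal, and only new trajectories can reveal this. ∎

### 4.2 Matching Upper Bound

**Theorem 2.** *There is an absolute constant $C\ge4$ such that, for every admissible $\Phi$, every $P$, and every adaptive adversary, MS-PS satisfies, with probability at least $1-4\delta$,*
$$R_I\le CL^3\iota^4\big(\Phi(|I|)+|X|^{5/2}|A|\big)\qquad\text{for all intervals } I\subseteq[T].$$

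An admissible profile dominates the additive term at all lengths $n\ge|X|^4|A|$. Moreover, Condition 1 allows $L=\mathcal O(\log|X|)$. In that regime, the two theorems match up to logarithms. We do not determine the optimal power of $L$ or the optimal additive term. Theorem 1 also makes no claim about algorithms that face only oblivious adversaries.

### 4.3 Strong and Weak No-Interval Regret

In both corollaries, the lower bound refers to the state space of Theorem 1.

**Corollary 1 (Strong form).** *The profile $\Phi(n)=|X|^{3/4}\sqrt{|A|n}$ is admissible. Conversely, if $T\ge|X|^{5/2}|A|$ and an algorithm attains $\Phi(n)=\gamma\sqrt n$, then $\gamma=\Omega(|X|^{3/4}|A|^{1/2})$.*

The converse uses only intervals of length at least $T/|X|$. So it persists, for polynomially large $T$, when an additive term like that of Theorem 2 is allowed.

**Corollary 2 (Weak form).** *The constant profile $\sqrt{|X||A|T}$ is admissible. Conversely, let $T\ge|X|^3|A|$, $\gamma\ge1$, and $n=\lceil T/|X|\rceil$. Every attained profile with $\Phi(T)\le\gamma\sqrt{|X||A|T}$ satisfies*
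$$\Phi(n)\ge\frac c\gamma\sqrt{|X||A|T}\ge\frac{c}{2\gamma}\,|X|\sqrt{|A|n}.$$

Thus, for an algorithm with optimal static regret, an interval covering a $1/|X|$ fraction of the episodes can be as costly as the entire run.

### 4.4 Stochastic and Adversarial Constraints

An unconstrained MDP is a constrained one with $G_t\equiv-1$. Hence, Theorem 1 also limits the interval guarantees of every best-of-both-worlds algorithm. In the other direction, MS-PS can serve as the primal player in the scheme of Germano et al. (2023).

**Theorem 3.** *Let $\Psi:=CL^3(\iota+\ln m)^4\big(\sqrt{|X||A|T}+|X|^{5/2}|A|\big)$. There is an algorithm, which knows neither $\rho$ nor how rewards and constraints are generated, such that the following holds with probability at least $1-8\delta$. If $\rho>0$, then for some $E=\mathcal O(\sqrt m\,L\Psi/\rho)$ we have $V_T\le E$ and*
$$\sum_{t=1}^Tr_t^\top q_t\ge\begin{cases}T\cdot\mathrm{OPT}-E&\text{for stochastic constraints,}\\[2pt] \frac{\rho}{L+\rho}\,T\cdot\mathrm{OPT}-E&\text{for adversarial constraints.}\end{cases}$$

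The bounds of Germano et al. (2023) and Stradi et al. (2025) are at least linear in $|X|$. Those of Stradi et al. are better than ours in $L$, $m$, and $\rho$, and need only bandit feedback. For stochastic constraints, Theorem 1 with $n=N=T$ shows that the factor $\sqrt{|X||A|T}$ in our regret bound is optimal.

## A Related Works

**Online Learning in MDPs.** Rosenberg and Mansour (2019) obtain static regret $\tilde{\mathcal O}(L|X|\sqrt{|A|T})$. Tiapkin et al. (2025) remove a factor $\sqrt{|X|}$ against oblivious adversaries, and Schlisselberg et al. (2026) improve the dependence on the horizon. Li and Tsuchiya (2026) and Zhang (2026) reach the minimax leading term even with bandit feedback. Li et al. (2024) bound the total regret against changing comparators.

Our hard transition functions, a tree followed by nearly uniform rows, come from the reward-free lower bound of Jin et al. (2020b). Wu et al. (2021) use such instances to force regret linear in $|X|$ against a comparator that may change at *every* episode. In our construction, the comparator is fixed on each interval and the adversary adapts only once.

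Our algorithm borrows upper occupancy bounds from Jin et al. (2020a) and propagated bonuses from Luo et al. (2021). Its estimator has the doubly robust form of Dudík et al. (2011). The Hellinger change of measure is standard (see Foster et al., 2021).

**Interval Regret.** The notion is due to Hazan and Seshadhri (2009). Daniely et al. (2015) show that regret $\tilde{\mathcal O}(\sqrt{|I|})$ is attainable for experts and impossible for bandits. Our search for an under-explored block follows their impossibility argument. The new step is the coupling that makes it work under full feedback for about $|X|$ blocks. Our weight update follows theirs and that of Gaillard et al. (2014). Lattimore (2015) characterizes attainable bandit regrets in a similar spirit, with arms in place of interval lengths.

**Online Learning with Constraints.** Interval regret is used to bound Lagrange multipliers by Germano et al. (2023), Castiglioni et al. (2024), and Bernasconi et al. (2024). Theorem 3 applies their argument to a new primal player.

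## B Events

We write $\mathbb E_t$ for the expectation given earlier episodes, $\ell_t$, and $\pi_t$. Let $e_t:=q_t^\top\epsilon_t$. Note that $\iota\ge2$ and $|\mathcal N|\le2\iota$.

**Event $E^P$:** $P\in\mathcal P_t$ for all $t\in[T]$.

The empirical distribution $\hat p$ of $N$ samples from a distribution $p$ on $X$ satisfies $\Pr[\mathrm{KL}(\hat p\|p)>y]\le(N+1)^{|X|}e^{-Ny}$ (Cover and Thomas, 2006, Theorem 11.2.1). For $N<T$ and $y=2|X|\iota/N$, this is at most $e^{-\iota}$. Since $H^2\le\mathrm{KL}$, a union bound over $(x,a,N)$ gives $\Pr[E^P]\ge1-\delta$.

**Event $E^N$:** $\sum_{t=1}^Te_t\le8|X|^2|A|\iota^2$.

Fix $(x,a)$ and let $v_t:=\mathbb 1_t(x,a)/\max\{1,N_t(x,a)\}$, so that $\sum_tv_t\le2+\ln T$. Since $v_t\in[0,1]$, we have $\mathbb E_te^{-v_t}\le e^{-\mathbb E_tv_t/2}$. Markov's inequality then gives, with probability at least $1-\delta/(|X||A|)$,
$$\sum_t\mathbb E_tv_t\le2\sum_tv_t+2\ln(|X||A|/\delta)\le4\iota.$$
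Summing over $(x,a)$ shows that $\Pr[E^N]\ge1-\delta$.

## C Omitted Proof of Section 4.1

### C.1 Construction

Set
$$s:=\lfloor|X|/8\rfloor,\qquad K:=s|A|-1,\qquad J:=\min\{s,\lfloor N/n\rfloor\},$$
$$\sigma:=\min\Big\{\frac12,\frac{KJ}{32000\,U}\Big\},\qquad\nu:=\min\Big\{\frac n2,\frac1{100\sigma^2}\Big\}.$$
By Condition 1, $K\ge200$ and $KJe^{-s/128}\le0.01$. Also $K\ge|X||A|/32$ and $Jn\ge\min\{N,n|X|\}/16$. It therefore suffices to prove
$$W\ge\sigma n/16.\tag{1}$$

**States.** Let $d:=\lceil\log_{|A|}s\rceil$. Each layer $k\le d$ has $\lceil s/|A|^{d-k}\rceil$ states. Fixed deterministic transitions make all $s$ states of layer $d$ reachable. We call the state-action pairs of layer $d$ *arms* and number them $0,\dots,K$.

Layer $d+1$ contains a state $\bot$ and the states $(j,y)\in[s]\times\{\pm1\}$. All later layers are singletons. This uses at most $(3s+1)+(2s+1)+L\le|X|$ states. Any remaining states are placed in layer $d+1$ and are unreachable.

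**Transitions.** Arm $0$ leads to $\bot$. Given $\theta_1,\dots,\theta_K\in\{\pm1\}^s$, arm $i\ge1$ leads to $(j,y)$ with probability $(1+\sigma y\theta_{i,j})/(2s)$.

**Losses.** For $h\in\{\pm1\}^s$, the vector $\ell^h$ equals $(1-yh_j)/2$ at $(j,y)$ and $1/2-\sigma/8$ at $\bot$, for every action. It is zero elsewhere. The expected losses of the arms are then
$$\frac12-\frac\sigma8\ \ \text{for arm }0,\qquad\frac12-\frac{\sigma\,\theta_i^\top h}{2s}\ \ \text{for arm }i\ge1.\tag{2}$$

**Reference experiment $\mathbb P_0$.** Draw $\theta$ uniformly. Divide the first $Jn$ episodes into consecutive blocks $I_1,\dots,I_J$ of length $n$. In block $I_b$ use $\ell^{h_b}$, where the $h_b$ are uniform and independent of each other and of $\theta$. Afterwards, use zero losses. This adversary is oblivious.

Let $\mathcal H_t$ consist of the learner's random seed and its observations in the first $t$ episodes. Let $p_t(i)$ be the probability that $\pi_t$ selects arm $i$. It is determined by $\mathcal H_{t-1}$.

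### C.2 An Under-Explored Arm

Under $\mathbb P_0$, the likelihood of $\theta$ is proportional to a product of factors $1+\sigma y\theta_{i,j}$. Hence the signs $\theta_{i,j}$ are independent given $\mathcal H_t$. Let $\mu_{t,i}:=\mathbb E_0[\theta_i\mid\mathcal H_t]$, which is a function of the past trajectories. With $t_b:=(b-1)n$, define the event
$$E_{i,b}:=\Big\{\|\mu_{t_b,i}\|_2^2\le\frac s{16}\ \text{ and }\ \sum_{t\in I_b}p_t(i)\le\nu\Big\}.$$

**Lemma 1.** *There are $i\in[K]$ and $b\in[J]$ with $\mathbb P_0[E_{i,b}]\ge0.67$.*

*Proof.* By Hoeffding's inequality, $\theta_i^\top h_b\le s/8$ for all $i,b$, except with probability $KJe^{-s/128}\le0.01$. In that case, (2) shows that arm $0$ beats every other arm by at least $\sigma/16$ in every block. Let $M:=16U/\sigma$. By the first assumption of the theorem, the event
$$F:=\Big\{\sum_{t\le Jn}\sum_{i\ge1}p_t(i)\le M\Big\}$$
has probability at least $0.74$. The choice of $\sigma$ gives $\sigma^2M\le KJ/2000$.

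Each posterior mean is a martingale starting at $0$. Selecting an arm $i\ge1$ changes just one of them, at a uniformly drawn coordinate $j$. If its current value is $\mu$, the sign $y$ appears with probability $(1+\sigma y\mu)/2$, and the new value is $(\mu+\sigma y)/(1+\sigma y\mu)$. The expected squared increment is
$$\frac{\sigma^2(1-\mu^2)^2}{1-\sigma^2\mu^2}\le\sigma^2.$$
Let $\tau$ be the largest $t\in\{0,\dots,Jn\}$ with $\sum_{t'\le t}\sum_{i\ge1}p_{t'}(i)\le M$. The event $\{\tau\ge t\}$ is determined by $\mathcal H_{t-1}$, and $\tau=Jn$ on $F$. By orthogonality of martingale increments, for every $t$,
$$\mathbb E_0\sum_{i\ge1}\|\mu_{\min\{t,\tau\},i}\|_2^2\le\sigma^2M.$$

Now draw $(i,b)$ uniformly and independently of the experiment. Markov's inequality gives
$$\Pr\Big[F,\ \|\mu_{t_b,i}\|_2^2>\frac s{16}\Big]\le\frac{16\sigma^2M}{Ks}\le0.008,$$
$$\Pr\Big[F,\ \sum_{t\in I_b}p_t(i)>\frac1{100\sigma^2}\Big]\le\frac{100\sigma^2M}{KJ}\le0.05,$$
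$$\Pr\Big[\sum_{t\in I_b}p_t(i)>\frac n2\Big]\le\frac2K\le0.01.$$
Thus the average of $\mathbb P_0[E_{i,b}]$ is at least $0.74-0.068\ge0.67$. ∎

### C.3 The Hidden Change

Fix the pair $(i,b)$ of Lemma 1 and write $\mu:=\mu_{t_b,i}$. The experiment $\mathbb P_1$ differs from $\mathbb P_0$ only in how $h:=h_b$ is drawn. At the start of $I_b$, independently for each $j$, the adversary sets
$$h_j=\theta_{i,j}\ \text{ with probability }\min\Big\{1,\frac1{1+\theta_{i,j}\mu_j}\Big\},\qquad h_j=-\theta_{i,j}\ \text{ otherwise.}$$
This rule uses only $P$ and past trajectories, so it defines an adaptive adversary. Let $\theta_{-i}$ denote the sign vectors of the other arms.

**Lemma 2.** *Under $\mathbb P_1$, given $\mathcal H_{t_b}$ and $\theta_{-i}$, the pairs $(\theta_{i,j},h_j)$ are independent across $j$, the vector $h$ is uniform, and $\Pr[h_j\ne\theta_{i,j}]=|\mu_j|/2$.*

*Proof.* Independence follows from the product form of the posterior. By symmetry, assume $\mu_j\ge0$. If $\theta_{i,j}=-1$, then $h_j=-1$. Hence $\Pr[h_j=1]=\frac{1+\mu_j}2\cdot\frac1{1+\mu_j}=\frac12$. A disagreement has probability $\frac{1+\mu_j}2-\frac12=\frac{\mu_j}{2}$. ∎

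**Lemma 3.** *It holds that $\mathbb P_1[E_{i,b}]\ge0.52$.*

*Proof.* By Lemma 2, the tuple $Z:=(\mathcal H_{t_b},\theta_{-i},h)$ has the same law in both experiments. Given $Z$ and $\theta_i=\vartheta$, block $I_b$ also evolves identically in both. Let $f(Z,\vartheta)$ be the resulting probability of $E_{i,b}$.

Fix $Z$ and two values $\vartheta,\vartheta'$. The KL divergence between the corresponding transition rows of arm $i$ is at most $\sigma\ln\frac{1+\sigma}{1-\sigma}\le4\sigma^2$. All other rows coincide.

Record the trajectories of $I_b$, stopping just before the first episode that would bring the block's running sum of $p_t(i)$ above $\nu$. Together with $Z$, this record determines $E_{i,b}$. By the chain rule, the KL divergence between its laws under $\vartheta$ and $\vartheta'$ is at most $4\sigma^2\nu\le0.04$. Pinsker's inequality yields $|f(Z,\vartheta)-f(Z,\vartheta')|\le0.15$.

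This holds for all $\vartheta,\vartheta'$, so $|\mathbb P_1[E_{i,b}]-\mathbb P_0[E_{i,b}]|\le0.15$. ∎

*Proof of Theorem 1.* We work under $\mathbb P_1$. If $\|\mu\|_2^2\le s/16$, the conditional expected number of disagreements between $h$ and $\theta_i$ is $\|\mu\|_1/2\le s/8$. By Lemma 2 and Hoeffding's inequality, we then have $\theta_i^\top h\ge s/2$, except with probability $e^{-s/32}\le0.01$. Since $h$ is uniform and independent of $\theta_{-i}$, we also have $\theta_{i'}^\top h\le s/8$ for all $i'\in[K]\setminus\{i\}$, except with probability $0.01$.

By Lemma 3, these inequalities and $E_{i,b}$ hold together with probability at least $1/2$. On this event, (2) shows that arm $i$ beats every other arm by at least $\sigma/8$ throughout $I_b$. Therefore
$$R_{I_b}\ge\frac\sigma8(n-\nu)\ge\frac{\sigma n}{16}.$$
By averaging, this has probability at least $1/2$ for some fixed $\theta$. The second assumption of the theorem now gives (1).

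For the last claim, take $U=\Phi(N)$ and $W=\Phi(n)$. If $\Phi(n)/c<n$, the minimum in the theorem must equal its second argument, so $\Phi(n)\Phi(N)\ge c|X||A|\min\{N,n|X|\}$. ∎

## D Omitted Proof of Section 4.2

Write $Q_t:=Q_t^P$ and $D_t:=\langle Q_t-B_t\rangle_t-(Q_t-B_t)$. In D.1 and D.2, we consider intervals $I\in\mathcal I$ whose length $N$ satisfies $\Phi(N)<N$. For these, admissibility gives
$$\Phi(N)^2\ge|X||A|N.\tag{3}$$

### D.1 Bound on the Local Regret

**Lemma 4.** *We always have $|\eta_nz_t^n|\le1/2$. If $P\in\mathcal P_t$, then, entrywise,*
$$\mathbb E_tz_t^n\le D_t,\qquad\mathbb E_tz_t^n-2\eta_n\mathbb E_t(z_t^n)^2\ge D_t-b_t-2\xi_n-\frac{14L^2}{\Phi(n)}.$$

*Proof.* We drop the indices $t$ and $n$. Since $\kappa\le2\omega\le2L$, we have $0\le B\le4L^2$. Thus $z=z_0+\langle Y\rangle-Y$ with $|z_0|\le6L^2$. By the definition of $\chi$,
$$|Y|\le\chi L/\overline q\le L\omega\Phi\le L^2\Phi.$$
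Hence $|z|\le8L^2\Phi$, which proves the first claim.

Assume $P\in\mathcal P_t$. Since $\mathbb E_t[\mathbb 1_tS_t]=q_tQ_t$, the bias satisfies
$$\alpha:=Q-\underline Q-\mathbb E_tY=(1-\chi q_t/\overline q)(Q-\underline Q)\in[0,\beta].$$
We have $\mathbb E_tz=D-\langle\alpha\rangle+\alpha-\beta$, and so
$$D-\langle\beta\rangle-\beta\le\mathbb E_tz\le D.$$

Next, $\mathbb E_tY^2\le\chi L^2/\overline q$ and $z^2\le3(z_0^2+\langle Y^2\rangle+Y^2)$. With $v:=\chi/(\Phi\overline q)$, this gives
$$2\eta\,\mathbb E_tz^2\le14L^2/\Phi+\langle v\rangle+v.$$
It remains to check that $\beta+v\le\kappa+\xi_n$. There are three cases.

- If $\chi=1$, then $\beta=\phi\omega$ and $v=\kappa^n$.
- If $\omega\le\xi_n$, then $\beta+v=\omega\le\xi_n$.
- If $\chi=0$ and $\omega>\xi_n$, then $\beta+v=\omega=\kappa^n$. ∎

**Lemma 5.** *Outside an event of probability $2\delta$, if $E^P$ holds, then for all intervals $I$ as above and all $(x,a)$,*
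$$\sum_{t\in I}\big(D_t(x,a)-b_t(x,a)\big)\le72L^2\iota\,\Phi(N).$$

*Proof.* Fix $x$. If $P\in\mathcal P_t$, Lemma 4 bounds the expected change of the total weight $\sum_{a,I'}w_t(x,a,I')$ by
$$\sum_a\Big(\sum_{I'\ni t}\eta_{|I'|}w_t(x,a,I')\Big)D_t(x,a).$$
This is zero, because the inner sums are proportional to $\pi_t(a|x)$ and $\langle D_t\rangle_t=0$. Whether $P\in\mathcal P_t$ is decided before episode $t$. So the total weight, frozen at the first $t$ with $P\notin\mathcal P_t$, is a nonnegative supermartingale. Its initial value is at most $|A|T^2$. By Markov's inequality and a union bound over $x$, outside an event of probability $\delta$, the event $E^P$ implies
$$\ln w_{T+1}(x,a,I)\le\ln(|X||A|T^2/\delta)\le2\iota\qquad\text{for all }x,a,I.$$

Now fix $(x,a,I)$, and write $z_t:=z_t^N(x,a)$ and $\eta:=\eta_N$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, the product
$$\prod_{t\in I}\frac{\exp(\eta\,\mathbb E_tz_t-2\eta^2\,\mathbb E_tz_t^2)}{1+\eta z_t}$$
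has expectation at most $1$. Its denominators multiply to $w_{T+1}(x,a,I)$. Outside another event of probability $\delta$, all these products are at most $e^{2\iota}$. Combining the two bounds,
$$\sum_{t\in I}(\mathbb E_tz_t-2\eta\,\mathbb E_tz_t^2)\le4\iota/\eta=64L^2\iota\,\Phi(N).$$
Finally, apply Lemma 4. By (3), the remaining terms sum to
$$2N\xi_N+14L^2N/\Phi(N)\le16L^2\Phi(N)\le8L^2\iota\,\Phi(N).\qquad∎$$

### D.2 Bound on the Bonus

**Lemma 6.** *Suppose that $P,P'\in\mathcal P_t$, and let $q':=q^{P',\pi_t}$. Then*
$$\sum_{x,a}q'\omega_t^2\le36L^4e_t,\qquad\sum_{x,a}q'\phi_t^2\le64L|X|e_t.$$

*Proof.* For distributions $p,p'$ and a function $0\le f\le F$,
$$|\mathbb E_{p'}f-\mathbb E_pf|\le F\,H(p,p'),\qquad\big|\sqrt{\mathbb E_{p'}f}-\sqrt{\mathbb E_pf}\big|\le\sqrt F\,H(p,p').\tag{4}$$
The first inequality holds because total variation is at most $H$. The second is the triangle inequality for the vectors $\sqrt{fp'}$ and $\sqrt{fp}$.

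Consider the trajectory law that follows $\pi_t$, using $P$ in layers below $k$ and $P'$ from layer $k$ onward. The laws for $k$ and $k+1$ differ only in the transition out of layer $k$. Their squared Hellinger distance is therefore
$$\mathbb E_{P,\pi_t}H^2\big(P(\cdot|x_k,a_k),P'(\cdot|x_k,a_k)\big)\le4\,\mathbb E_{P,\pi_t}\epsilon_t(x_k,a_k).$$
By the triangle and Cauchy–Schwarz inequalities, the trajectory laws under $P$ and $P'$ are at distance at most $2\sqrt{Le_t}$. Likewise, the laws started from $(x,a)$ are at distance at most $2\sqrt{Le_t(x,a)}$, where $e_t(x,a)$ is the expected sum of $\epsilon_t$ from $(x,a)$ onward under $P$ and $\pi_t$. Both bounds hold for every $P'\in\mathcal P_t$.

By (4), $\omega_t(x,a)^2\le16L^3e_t(x,a)$. Since $\sum_{x,a}q_t(x,a)e_t(x,a)\le Le_t$, we get $\sum q_t\omega_t^2\le16L^4e_t$. Now apply the second inequality in (4) to $f=\sum_k\omega_t(x_k,a_k)^2\le L^3$:
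$$\Big(\sum q'\omega_t^2\Big)^{1/2}\le4L^2\sqrt{e_t}+2L^2\sqrt{e_t}.$$
This proves the first claim.

Let $u$ and $l$ be the largest and smallest probabilities of visiting a state $x$ under $\pi_t$, over $\mathcal P_t$. Then $\phi_t(x,a)=1-l/u$ for every $a$. By (4), $\sqrt u-\sqrt l\le4\sqrt{Le_t}$. Hence
$$\sum_aq'(x,a)\phi_t(x,a)^2\le\frac{(u-l)^2}u\le4(\sqrt u-\sqrt l)^2\le64Le_t.$$
Summing over $x$ proves the second claim. ∎

**Lemma 7.** *Under $E^P\cap E^N$,*
$$\sum_{t\in I}\langle B_t\rangle_t(x_0)\le1152L^2\iota^3\Phi(N)+768L^{5/2}\iota^2|X|^{5/2}|A|.$$

*Proof.* The maximizing rows in the definition of $B_t$ form some $P_t'\in\mathcal P_t$. With $q_t':=q^{P_t',\pi_t}$,
$$\langle B_t\rangle_t(x_0)=q_t'^\top b_t=2q_t'^\top\kappa_t\le2q_t'^\top(\phi_t\omega_t)+2\sum_{n\in\mathcal N}q_t'^\top\kappa_t^n.$$
By Cauchy–Schwarz, Lemma 6, and $E^N$,
$$\sum_{t\in I}q_t'^\top(\phi_t\omega_t)\le48L^{5/2}|X|^{1/2}\sum_te_t\le384L^{5/2}\iota^2|X|^{5/2}|A|.$$

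Fix a scale $n$. If $\Phi(n)\ge n$, then $\xi_n\ge L\ge\omega_t$, so $\kappa_t^n=0$. Otherwise, we use two bounds. Since $q_t'\le\overline q_t$, we have $q_t'^\top\kappa_t^n\le|X||A|/\Phi(n)$. Since $\kappa_t^n\le\omega_t^2/\xi_n$, Lemma 6 gives $q_t'^\top\kappa_t^n\le36L^2ne_t/\Phi(n)$. Together with $E^N$, these yield
$$\sum_{t\in I}q_t'^\top\kappa_t^n\le288L^2\iota^2\,\frac{|X||A|\min\{N,\,n|X|\}}{\Phi(n)}\le288L^2\iota^2\,\Phi(N).$$
For $n\le N$, the last step is exactly admissibility. For $n>N$, it follows from $\Phi(n)\ge\Phi(N)$ and (3). Summing over the at most $2\iota$ scales concludes the proof. ∎

### D.3 Proof of Theorem 2

Assume $E^P$, $E^N$, and the conclusion of Lemma 5. These hold together with probability at least $1-4\delta$.

Write $(Pg)(x,a):=\sum_{x'}P(x'|x,a)g(x')$. For every $q\in\Delta(P)$ and every $f$, telescoping over layers gives
$$q^\top\big(\langle f\rangle_t-P\langle f\rangle_t\big)=\langle f\rangle_t(x_0).$$
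Apply this to $Q_t=\ell_t+P\langle Q_t\rangle_t$ and to $B_t\ge b_t+P\langle B_t\rangle_t$:
$$q^\top(\langle Q_t\rangle_t-Q_t)=\ell_t^\top(q_t-q),\qquad q^\top(\langle B_t\rangle_t-B_t)\le\langle B_t\rangle_t(x_0)-q^\top b_t.$$
Consequently,
$$\ell_t^\top(q_t-q)\le q^\top(D_t-b_t)+\langle B_t\rangle_t(x_0).$$
Since $\|q\|_1=L$, Lemmas 5 and 7 give
$$R_I=\mathcal O\big(L^3\iota^3(\Phi(|I|)+|X|^{5/2}|A|)\big)$$
for every $I\in\mathcal I$ with $\Phi(|I|)<|I|$. For the other members of $\mathcal I$, this bound follows from $R_I\le L|I|$.

Every interval is a disjoint union of at most $2\iota$ members of $\mathcal I$, by the binary expansion of its length. Regret is subadditive over such a union and $\Phi$ is nondecreasing, so the theorem follows. ∎

## E Omitted Proofs of Sections 4.3 and 4.4

### E.1 Proofs of Corollaries 1 and 2

The first profile is admissible because $\min\{N,n|X|\}\le\sqrt{nN|X|}$. The second is admissible because $\min\{N,n|X|\}\le T$.

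For the converses, apply Theorem 1 with $N=T$ and $n=\lceil T/|X|\rceil\le2T/|X|$:
$$\Phi(n)\ge c\min\{n,\ |X||A|T/\Phi(T)\}.$$
If $\Phi(n)=\gamma\sqrt n$, then either $\gamma\ge c\sqrt n\ge c|X|^{3/4}|A|^{1/2}$, or $\gamma^2\ge c|X||A|\sqrt{T/n}\ge c|X|^{3/2}|A|/\sqrt2$. This proves Corollary 1. Corollary 2 follows because $T\ge|X|^3|A|$ implies $n\ge\sqrt{|X||A|T}$. ∎

### E.2 Proof of Theorem 3

**Algorithm.** Let $\widehat v_t\in[-L,L]^m$ be the cost vector of the trajectory of episode $t$. Set
$$\eta:=\frac1{64\sqrt m\,\Psi},\qquad\lambda_1:=0,\qquad\lambda_{t+1}:=[\lambda_t+\eta\widehat v_t]_+.$$
Let $\Lambda_t$ be the smallest power of two that is at least $1+\max_{\tau\le t}\|\lambda_\tau\|_1$. Run MS-PS with $\Phi\equiv\sqrt{|X||A|T}$ on the losses
$$\ell_t:=\frac12+\frac{G_t\lambda_t-r_t}{2\Lambda_t}\in[0,1]^{X\times A}.$$

**Events.** By Theorem 2, $R_I\le\Psi$ for all $I$, with probability at least $1-4\delta$. Note that $\Psi\ge4L\sqrt{T(\iota+\ln m)}$. By the Azuma–Hoeffding inequality and union bounds, each of the following statements holds with probability at least $1-\delta$.

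- $\sum_{t\in I}\lambda_t^\top(\widehat v_t-G_t^\top q_t)/\Lambda_t\le\Psi$ for all $I$.
- $\sum_{t\in I}[(G_t-\widetilde G_t)\lambda_t](x,a)/\Lambda_t\le\Psi/L$ for all $I,x,a$.
- $\sum_{t\le T}[G_t^\top q_t-\widehat v_t]_i\le\Psi$ for all $i$.
- $\sum_{t\le T}(\overline r-r_t)(x,a)\le\Psi/L$ for all $x,a$.

Assume all of them. On an interval $I$ where $\Lambda_t$ equals a constant $\Lambda$, every $q\in\Delta(P)$ then satisfies
$$\sum_{t\in I}\lambda_t^\top\widehat v_t\le\sum_{t\in I}\big(r_t^\top(q_t-q)+\lambda_t^\top\widetilde G_t^\top q\big)+4\Lambda\Psi.$$
On a general interval, summing over the values of $\Lambda_t$ replaces the last term by $8\Lambda_T\Psi$.

Let $\zeta:=\max_{t\le T+1}\|\lambda_t\|_2$, so that $\Lambda_T\le2(1+\sqrt m\,\zeta)$. We also have $\|\lambda_{t+1}\|_2^2\le\|\lambda_t\|_2^2+2\eta\lambda_t^\top\widehat v_t+\eta^2mL^2$ and $\eta^2mL^2T\le1/2$. Therefore, for all $t_1\le t_2$ and all $q\in\Delta(P)$,
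$$\|\lambda_{t_2+1}\|_2^2-\|\lambda_{t_1}\|_2^2\le2\eta\sum_{t=t_1}^{t_2}\big(r_t^\top(q_t-q)+\lambda_t^\top\widetilde G_t^\top q\big)+1+\frac\zeta2.\tag{5}$$

**Bound on the multipliers.** Let $u:=L/\rho\ge1$, and let $q^\circ$ attain $\rho$. We claim that $\zeta\le3u$, and we may suppose that $\zeta>2u$. Let $t_2+1$ attain $\zeta$. Let $t_1$ be the smallest index such that $\|\lambda_t\|_2>u$ for all $t_1\le t\le t_2+1$. Each dual step has length at most $1$, so $\|\lambda_{t_1}\|_2\le2u$ and $t_1\le t_2$.

With $q=q^\circ$, each summand in (5) is at most $L-\rho\|\lambda_t\|_1\le0$. Hence $\zeta^2\le4u^2+1+\zeta/2$, which gives $\zeta\le3u$.

**Violation and reward.** The dual update gives $\eta\sum_t\widehat v_{t,i}\le\lambda_{T+1,i}$. Thus $V_T\le3u/\eta+\Psi$.

If $\widetilde G_t^\top q\le0$ for all $t$, then (5) on $[T]$ gives $\sum_tr_t^\top(q-q_t)\le2u/\eta$. By the last of the four statements above,
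$$\sum_tr_t^\top q_t\ge T\,\overline r^\top q-2u/\eta-\Psi.$$
Let $q^*$ attain $\mathrm{OPT}$. For stochastic constraints, take $q=q^*$. For adversarial constraints, take $q=\frac{\rho}{L+\rho}q^*+\frac{L}{L+\rho}q^\circ$, as in Germano et al. (2023). This point satisfies $G_t^\top q\le0$ for every $t$, and $\overline r^\top q\ge\frac{\rho}{L+\rho}\mathrm{OPT}$. The theorem follows with $E:=3u/\eta+\Psi=\mathcal O(\sqrt m\,L\Psi/\rho)$. ∎
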